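# Univariate Function Selection in White Noise Sparse Additive Models with an Unknown Kernel: Minimax Rates, Adaptation, and the Estimation-Selection Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal selectors for the sparse additive model (SpAM) truncate each component in the eigenbasis of a known kernel. We study selection in Gaussian white noise when the active components share a kernel whose eigenfunctions are unknown, and also lie in a known reference ellipsoid. Both eigenvalue sequences are arbitrary, except that their first two terms equal one and the reference sequence tends to zero.

For $s\le p/2$ active components out of $p$, and every error budget $m\le s$ with $p/m$ large, we find the signal strength needed to make $O(m)$ mistakes, up to absolute constants. Pooling the components can improve the FDR + FNR rate by a power of the noise level $\sigma$, but does not improve the exact recovery rate. If $\sigma^{-2}\le e^p$, one selector attains the FDR + FNR rate without knowing the smoothness or the sparsity. For components of norm at least $r$ in an unknown $k$-dimensional subspace of a known $d$-dimensional space, and under explicit growth conditions, the minimax FDR + FNR is $\min\{1,\sigma^4k^2d/(sr^4)\}+o(1)$.

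We also give a polynomial-time selector, in general with a slower rate, and a lower bound for low-degree polynomials. Finally, we exhibit Sobolev-type regimes in which the gap between the estimation and selection rates disappears.

## 1 Introduction

A SpAM represents a function of $p$ variables as a sum of a few univariate functions [Ravikumar et al., 2009, Raskutti et al., 2012]. We work with its Gaussian white noise form
$$dY_x=\sum_{j\in S}f_j(x_j)\,dx+\sigma\,dB_x,\qquad x\in[0,1]^p,\tag{1}$$
where the $f_j$ are centered and $\sigma$ is known. The goal is to recover $S$.

Liu [2025] found the minimal signal strength for this task when all the $f_j$ lie in a given ellipsoid, such as the unit ball of a reproducing kernel Hilbert space. That paper also identifies a gap: the selection rate can be far smaller than the estimation rate, and it calls for a different truncation.

Both conclusions use the eigenfunctions of the kernel, and so does the adaptive selector of that paper. Yet the statistician may only know that the components resemble one another, as when many channels carry mixtures of the same unknown waveforms. The kernel must then be learned from the active components while these are being identified. This paper gives the minimax theory of that problem.

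### 1.1 Related work

**Selection with a known basis** Ingster and Stepanova [2014] and Butucea and Stepanova [2017] obtained asymptotic selection boundaries for additive models. Butucea et al. [2023] treated group sparsity, and Abraham et al. [2024] found the sharp FDR + FNR boundary for sparse sequences. Liu [2025] gave non-asymptotic rates for general ellipsoids. Zhang et al. [2026] allow a choice among finitely many basis families in additive regression. Here the basis ranges over all orthonormal bases.

**Learning a shared basis** Neural basis models fit all the components of an additive model from a few learned functions [Radenovic et al., 2022]. The related theory of shared linear representations concerns estimation and prediction [Tripuraneni et al., 2021].

**Sparse and low-rank matrices** After truncation, our signal is a row-sparse matrix that is close to low rank. The closest results come from sparse principal component analysis.

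- Amini and Wainwright [2009] and Berthet and Rigollet [2013] studied support recovery and detection at rank one.
- Cai et al. [2013] and Vu and Lei [2013] found subspace estimation rates under eigenvalue conditions. One term of our rate is the signal level at which their risk becomes nontrivial for a flat spectrum.
- Bunea et al. [2012] studied estimation under joint row and rank constraints.

We assume no lower bound on the individual singular values of the signal, and we let the rank grow. Our exact risk formula rests on the spectral transition of Baik et al. [2005], whose role in testing at fixed rank was studied by Onatski et al. [2014] and Perry et al. [2018].

### 1.2 Main contributions and organization

We address two questions.

*How strong must the components be for selection when their common kernel is unknown? Does selection remain easier than estimation?*

Under the normalization of Section 2.1, we obtain the following answers.

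1. **Minimax rates** We determine the separation rate for each error budget $m$, when $m\le s\le p/2$ and $p/m$ is large. The two non-adaptive rates of Liu [2025] are special cases. With an unknown kernel, these two rates can differ polynomially.
2. **Adaptation and exact risk** If $\sigma^{-2}\le e^p$, one selector attains the FDR + FNR rate over all eigenvalue sequences and sparsity levels. In a finite-rank regime of growing rank, it also attains the exact limiting risk, up to its nominal FDR level. That risk decays like $r^{-4}$ instead of jumping from one to zero.
3. **Computation** We give a polynomial-time selector. A low-degree lower bound provides evidence that its rate is the best computable one, up to logarithmic factors.
4. **The gap can close** For Sobolev-type eigenvalues, suppose the unknown kernel is at least twice as smooth as the reference ellipsoid and $\log(p/s)$ is not too large. Then there is a sparsity level at which estimation and selection have the same rate.

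Section 2 defines the problem, and Sections 3–6 present these four contributions. Limitations and all proofs are in the appendices.

### 1.3 Notation

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. The symbols $\lesssim$ and $\asymp$ hide constant factors. We put
$$L_m=\log(ep/m).$$
For a matrix $A$, we write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its squared singular values, padded with zeros. Define
$$N_q(A)=\{\lambda_1(A)+\dots+\lambda_q(A)\}^{1/2}.$$
This is a norm, and $N_q(A)\le\|A\|_F$. A *frame* is a matrix with orthonormal columns. The letter $Z$ denotes a matrix of independent $N(0,1)$ entries.

## 2 Preliminary and problem setup

Fix a known orthonormal basis $\psi=(\psi_i)$ of the centered functions in $L_2[0,1]$. Model (1) is equivalent to the independent observations
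$$X_{ij}\sim N(\theta_{ij},\sigma^2),\qquad \theta_{ij}=\langle f_j,\psi_i\rangle .$$
For $B\subset[p]$, let $X_B^d$ be the $|B|\times d$ matrix with entries $X_{ij}/\sigma$, for $j\in B$ and $i\le d$. Its rows correspond to components, and its mean is denoted by $\Theta_B^d$.

### 2.1 Function settings

For a sequence $\mu$ and an orthonormal basis $\phi$, let
$$\mathcal E(\mu,\phi)=\Big\{g:\sum_i\langle g,\phi_i\rangle^2/\mu_i\le1\Big\},$$
where $\mu_i=0$ forces the corresponding coefficient to vanish.

Let $\mu$ and $\nu$ be nonnegative and non-increasing. Throughout we assume
$$\nu_i\to0,\qquad \mu_1=\mu_2=\nu_1=\nu_2=1 .$$
The class $\mathcal F_s$ consists of the additive functions with at most $s$ nonzero components such that
$$f_j\in\mathcal E(\nu,\psi)\cap\mathcal E(\mu,\phi)\ \text{ for all } j,\quad\text{for some orthonormal basis }\phi .\tag{2}$$
The basis $\phi$ is common to all components and is unknown. For $0<r\le1$, the class $\mathcal F_s(r^2)$ contains those $f\in\mathcal F_s$ with exactly $s$ nonzero components, each of norm at least $r$.

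The reference ellipsoid $\mathcal E(\nu,\psi)$ may be very rough, or may just express a finite resolution. Some such condition is needed: Theorem 2 shows that selection becomes impossible as the resolution tends to infinity. Taking $\mu=\nu$ makes the second constraint in (2) redundant and gives the class of Liu [2025]. The condition on $\mu_2$ and $\nu_2$ excludes classes in which all components must be nearly proportional.

### 2.2 Problem setup

For a selector $\hat S$, put $\mathrm{FP}=|\hat S\setminus S|$ and $\mathrm{FN}=|S\setminus\hat S|$. Define
$$\mathrm{FDP}=\frac{\mathrm{FP}}{1\vee|\hat S|},\qquad \mathrm{FNP}=\frac{\mathrm{FN}}s,\qquad R(f,\hat S)=\mathbf E_f(\mathrm{FDP}+\mathrm{FNP}).$$
Let $R^*=\inf_{\hat S}\sup_{f\in\mathcal F_s(r^2)}R(f,\hat S)$ be the minimax FDR + FNR. Adding FN to the numerator and denominator of FDP shows that
$$\mathrm{FDP}+\mathrm{FNP}\le2|\hat S\triangle S|/s.\tag{3}$$

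Suppose the components lie in an unknown $k$-dimensional subspace of $\operatorname{span}(\psi_1,\dots,\psi_d)$. One might first estimate this subspace and then test within it. Even with $S$ known, the first step needs $r^2\gtrsim\sigma^2kd/s$. The next section shows that the corresponding term for selection is $\sigma^2k\sqrt{d/s}$. The two differ in either direction, depending on whether $d$ or $s$ is larger.

## 3 Main result: optimal selection with an unknown kernel

For $k\le d$, define
$$\Psi_m(k,d)=L_m+\sqrt{kL_m}+\sqrt{d\,\min\Big\{L_m,\ \frac{k(k+L_m)}m\Big\}} .\tag{4}$$
For any function $\Xi(k,d)$, write
$$\epsilon^2[\Xi]=\max_{1\le k\le d}\big(\sigma^2\Xi(k,d)\wedge\mu_k\wedge\nu_d\big),$$
where the maximum is over both $k$ and $d$. Our separation rate is
$$\epsilon_m^2=\epsilon^2[\Psi_m].$$

### 3.1 The separation rate for each error budget

**Pooled selector** For $u\in(0,1)$, put
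$$d_u=\max\{i:\nu_i>u\},\qquad k_u=\max\{i\le d_u:\mu_i>u\}.\tag{5}$$
Take $(k,d)=(k_u,d_u)$ with $u=r^2/4$, and set
$$q=k\ \text{ if }k(k+L_m)<mL_m,\qquad q=d\ \text{ otherwise}.\tag{6}$$
Call a set $B$ of size $m$ *significant* if
$$N_q(X_B^d)\ge\mathbf EN_q(Z)+2\sqrt{mL_m},$$
where $Z$ is $m\times d$. Let $\hat S_m$ be a largest set all of whose $m$-subsets are significant. Bounding false discoveries by testing subsets is an idea from closed testing [Goeman and Solari, 2011].

**Theorem 1 (Upper bound)** *Let $1\le m\le s\le p$ and $r^2\ge224\,\epsilon_m^2$. For every $f\in\mathcal F_s(r^2)$, with probability at least $1-e^{-mL_m}$, the selector $\hat S_m$ satisfies $\mathrm{FP}<m$ and $\mathrm{FN}<m$.*

**Theorem 2 (Lower bound)** *Let $\delta\in(0,1/2]$, $1\le m\le s\le p/2$ and $p/m\ge C_\delta$. Suppose $r^2\le c\,\delta\,\epsilon_m^2$. For every selector there is an $f\in\mathcal F_s(r^2)$ such that, with probability at least $1-\delta$,*
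$$|\hat S\triangle S|>(1-\delta)m\qquad\text{and}\qquad \mathrm{FDP}+\mathrm{FNP}\ge(1-\delta)m/s.\tag{7}$$

**Remark 1 (Three regimes)** If $L=L_m\le k$, then (4) has the following orders.

| Range of $m$ | $\Psi_m(k,d)$ | Meaning |
|---|---|---|
| $m\le k^2/L$ | $\sqrt{dL}$ | The shared kernel gives no gain |
| $k^2/L\le m\le kd/L$ | $k\sqrt{d/m}$ | Learning the kernel determines the rate |
| $m\ge kd/L$ | $\sqrt{kL}$ | The rate is that of a known kernel |

The pooling factor is $m$ rather than $s$. The reason is that $s-m$ components can point in a single direction and reveal nothing about the remaining $m$.

### 3.2 Multiple testing and support recovery

**Corollary 1** *Let $\delta\in(0,1)$ and $s\le p/2$.*

1. *If $p/s\ge C_\delta$, then $R^*\le\delta$ for $r^2\ge C_\delta\epsilon_s^2$, and $R^*\ge1-\delta$ for $r^2\le c_\delta\epsilon_s^2$.*
2. *If $p\ge C_\delta$, the same two statements hold for the minimax value of $\mathbf P_f(\hat S\ne S)$, with $\epsilon_s^2$ replaced by*
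$$\epsilon_1^2\asymp\max_d\Big(\sigma^2\big(\log p+\sqrt{d\log p}\big)\wedge\nu_d\Big).$$

The exact recovery rate does not involve $\mu$. However smooth the shared kernel is, this rate is the one for the reference ellipsoid alone.

**Corollary 2 (Sobolev-type eigenvalues)** *Let $\mu_i\asymp i^{-2\alpha}$ and $\nu_i\asymp i^{-2\beta}$ with $\alpha\ge\beta>0$. Put $L=L_m$ and assume $\sigma^2L\le1$. With constants depending on $\alpha$, $\beta$ and the constants in these two relations,*
$$\epsilon_m^2\asymp\sigma^2L+(\sigma^4L)^{\frac{2\alpha}{4\alpha+1}}+\min\Big\{(\sigma^4L)^{\frac{2\beta}{4\beta+1}},\ \Big(\frac{\sigma^4}m\Big)^{\frac2{4+2/\alpha+1/\beta}}+\Big(\frac{\sigma^4L}m\Big)^{\frac2{4+1/\alpha+1/\beta}}\Big\}.\tag{8}$$

The first two terms form the known-kernel rate of Liu [2025]. The third is the cost of not knowing the eigenfunctions.

For example, take $\alpha=2$, $\beta=1$, $n=\sigma^{-2}$ and $\log p\lesssim\log n$, and ignore logarithmic factors. The exact recovery rate is $n^{-4/5}$ for every $s$. The FDR + FNR rate is
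$$n^{-4/5}\ \text{ for }s\le n^{2/5},\qquad(n^2s)^{-1/3}\ \text{ for }n^{2/5}\le s\le n^{2/3},\qquad n^{-8/9}\ \text{ for }s\ge n^{2/3}.$$

## 4 Adaptation and the exact risk

**A selector adaptive to $\mu,\nu,r$ and $s$** Fix $\delta\in(0,1)$ and define the grid
$$\mathcal G=\{\lceil(1+1/p)^i\rceil:0\le i\le6p^2\}.$$
For $\omega=(m,q,d)\in[p]\times\mathcal G^2$ and $|B|\le m$, append $m-|B|$ artificial standard Gaussian rows $Z'$ to the data and average over them:
$$\Phi_\omega(B)=\mathbf E_{Z'}\,N_q\begin{pmatrix}X_B^d\\Z'\end{pmatrix},\qquad \operatorname{pen}(b)=\frac4\delta\sum_{i=1}^b\sqrt{L_i/i}.$$
Replacing an artificial row by an inactive component leaves the expected score unchanged. The penalty therefore discourages false discoveries even in a set that contains very strong signals.

Call a nonempty set $B$ *certified* if, for some $\omega$ with $m\ge|B|$, it maximizes $\Phi_\omega(B')-\operatorname{pen}(|B'|)$ over $B'\subset B$. Let $\hat S^{ad}$ be the union of a maximal family of pairwise disjoint certified sets.

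**Theorem 3 (Adaptation)**

1. *For every additive $f$, with no smoothness or signal condition, $\hat S^{ad}$ satisfies $\mathrm{FDP}\le\delta$ with probability at least $1-1/p$.*
2. *Suppose $\sigma^{-2}\le e^p$, $1\le m\le s$ and $r^2\ge C\delta^{-2}\epsilon_m^2$. For every $f\in\mathcal F_s(r^2)$, both $\mathrm{FDP}\le\delta$ and $\mathrm{FN}<m$ hold with probability at least $1-1/p$.*

Taking $m=\lceil\delta s\rceil$ shows that $\hat S^{ad}$ attains the FDR + FNR rate $\epsilon_s^2$. In the middle regime of Remark 1, we can also identify the limiting risk.

**Theorem 4 (Exact minimax risk at finite rank)** *Let $\mu_i=\mathbf 1(i\le k)$ and $\nu_i=\mathbf 1(i\le d)$, with $k\le d\le e^p$. Consider a sequence of problems with*
$$\frac ps\to\infty,\qquad\frac k{L_s}\to\infty,\qquad\frac{k^2}{sL_s}\to0,\qquad\frac{kd}{sL_s}\to\infty,\qquad\frac{\sigma^4k^2d}{s\,r^4}\to\kappa\in(0,\infty).\tag{9}$$
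*Then*
$$R^*\to\min\{1,\kappa\}.$$
*For each fixed $\delta$, the maximal risk of $\hat S^{ad}$ is at most $\min\{1,\kappa\}+\delta+o(1)$.*

**Remark 2 (No zero-one transition)** Under (9), the risk would tend to zero if the subspace were known, and to one if the components shared no subspace. With an unknown shared subspace, every limit in $(0,1]$ occurs. When $\kappa<1$, about $\sigma^4k^2d/r^4$ components are missed in the worst case, and all the others can be found with a negligible proportion of false discoveries.

## 5 Selection in polynomial time

The preceding selectors search over subsets. Put $L=L_s$ and $\ell=\log(1+pk^2/s^2)$, and define
$$\Gamma(k,d)=L+\sqrt{kL}+\sqrt{d\,\min\{L,\ kL/s+\ell\}},\qquad\epsilon_{poly}^2=\epsilon^2[\Gamma].$$

**Theorem 5 (Polynomial-time upper bound)** *Let $\delta\in(0,1)$ and $r^2\ge C_\delta\epsilon_{poly}^2$. Given $\mu,\nu,r$ and $s$, there is a randomized selector with risk at most $\delta$ on $\mathcal F_s(r^2)$. It runs in time polynomial in $p$ and $1/\sigma$.*

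The selector screens components by their norms, learns a projection from those retained, and tests all components in that projection. Screening before principal component analysis goes back to Johnstone and Lu [2009]. At rank one, a logarithm of the form $\log(p/s^2)$ appears in Deshpande and Montanari [2016].

**A prior for the lower bound** Make each component active independently with probability $s/p$. Assign each active component to one of $k$ groups uniformly at random. A component in group $a$ has coefficient vector $\pm r\,w_a/\sqrt d$ on the first $d$ coordinates, and zero elsewhere. The signs and the vectors $w_a\in\{\pm1\}^d$ are independent and uniform. If $r^2\le\mu_k\wedge\nu_d$, every draw satisfies (2).

**Theorem 6 (Low-degree lower bound)** *Let $s\le p/2$ and $D\ge1$, and suppose*
$$\frac{r^4}{\sigma^4}\le\frac{d\,\min\{1,pk^2/s^2\}}{8(D+1)^5}.$$
*Under this prior, every polynomial $g$ of degree at most $D$ in the observations satisfies*
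$$\mathbf E\{g-\mathbf 1(1\in S)\}^2\ge\frac sp\Big(1-\frac{8s}p\Big).$$

When $s=o(p)$, such polynomials are asymptotically no better than the constant zero.

**Remark 3 (Comparison of the bounds)** We have
$$\Gamma\le\Psi_s+\sqrt{Ld\min\{1,pk^2/s^2\}}.$$
Suppose $p/s\ge C_\delta$ and $r^2\le c_\delta\epsilon_{poly}^2/\{(D+1)^{5/2}\sqrt L\}$. Then either Theorem 2 applies with $m=s$, or Theorem 6 applies to a pair $(k,d)$ that attains $\epsilon_{poly}^2$. For polylogarithmic $D$, this matches Theorem 5 up to logarithmic factors. It suggests that a polynomial gain from pooling is computable only when $s$ exceeds $k\sqrt p$.

## 6 Discussion: estimation versus selection

Define
$$\Lambda(k,d)=L_s+k+d\min\{1,k/s\},\qquad\epsilon_{est}^2=\epsilon^2[\Lambda].$$

**Theorem 7 (Estimation)** *If $s\le p/2$, then*
$$\inf_{\hat f}\sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f-f\|_2^2\asymp s\,\epsilon_{est}^2 .$$

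The proof uses familiar arguments for sparse low-rank matrices [Bunea et al., 2012]. We include the result to compare the two tasks. In the setting of Corollary 2 with $m=s$,
$$\epsilon_{est}^2\asymp\sigma^2L_s+\sigma^{\frac{4\alpha}{2\alpha+1}}+\min\Big\{\sigma^{\frac{4\beta}{2\beta+1}},\ (\sigma^2/s)^{\frac2{2+1/\alpha+1/\beta}}\Big\}.\tag{10}$$

Since $\Psi_s\lesssim\Lambda$, we always have $\epsilon_s^2\lesssim\epsilon_{est}^2$. For a known Sobolev ellipsoid and logarithmic $L_s$, the two rates differ polynomially [Liu, 2025]. Jia and Polyanskiy [2025] compare testing and estimation over more general known classes. With an unknown kernel, the difference can vanish.

**Corollary 3 (The gap closes)** *For the eigenvalues of Corollary 2, suppose $\sigma\le1$, $s\le p/2$ and*
$$\alpha\ge2\beta,\qquad s\asymp\sigma^{-\frac{2\alpha}{\beta(2\alpha+1)}},\qquad L_s\le\sigma^{-\frac2{2\alpha+1}}.$$
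*Then $\epsilon_s^2\asymp\epsilon_{est}^2\asymp\sigma^{4\alpha/(2\alpha+1)}$.*

At this sparsity, estimation already has its known-kernel rate, while selection has lost its entire advantage.

More generally, let $\alpha>\beta$ and $\log p\lesssim\log(1/\sigma)$, and ignore logarithmic factors. By (8) and (10), the known-kernel rate is reached at
$$s\approx\sigma^{-\frac{2\alpha}{\beta(2\alpha+1)}}\ \text{ for estimation},\qquad s\approx\sigma^{-\frac{4(\alpha+\beta)}{\beta(4\alpha+1)}}\ \text{ for selection}.$$
The second number is polynomially larger. Learning the kernel well enough for selection thus takes more components than learning it well enough for estimation.

## Appendices

Throughout the appendices, $h=r^2/\sigma^2$ and
$$\Delta_q(\Theta)=\mathbf EN_q(\Theta+Z)-\mathbf EN_q(Z).$$
We use three standard facts [Boucheron et al., 2013; Vershynin, 2018, Theorems 4.6.1 and 7.3.1].

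- **(G1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. A deviation of size $t$ from its mean, in a given direction, has probability at most $e^{-t^2/2}$.
- **(G2)** For $Z$ of size $m\times d$, we have $\mathbf E\|Z\|\le\sqrt m+\sqrt d$. If $m\le d$, then $\mathbf E\|ZZ^\top-dI\|\le C\sqrt{md}$.
- **(G3)** An $m\times k$ matrix of independent uniform signs has norm at most $\sqrt m+C\sqrt k$ with probability at least $1/2$.

Lemmas 1–7 are stated and proved in Appendix I.

## A Limitations and future directions

All results concern model (1) with known $\sigma$. We make no claim about random-design regression.

The exact limit in Theorem 4 is proved only at finite rank and finite resolution, under (9). For general ellipsoids we obtain rates.

Theorem 6 bounds the squared error of polynomials under one prior. It is evidence of a computational barrier, not a lower bound for all polynomial-time algorithms.

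## B Proof of Theorem 1 and Corollaries 1 and 2

**Theorem 1** Lemma 1 gives $h\ge224\Psi_m(k,d)$. It also gives, for every $m$-subset $B$ of $S$,
$$N_k(\Theta_B^d)^2\ge mh/2\ge7\cdot16\,m\Psi_m(k,d).$$
By Lemma 2(c), $\Delta_q(\Theta_B^d)\ge4\sqrt{mL_m}$.

By (G1), an $m$-subset of $S$ fails to be significant with probability at most $e^{-2mL_m}$. An $m$-subset of $S^c$ is significant with probability at most $e^{-2mL_m}$. There are at most $e^{mL_m}$ subsets of size $m$, so with probability at least $1-e^{-mL_m}$ neither error occurs.

On this event, $\hat S_m$ contains fewer than $m$ inactive indices. Also $S$ is a candidate in the definition of $\hat S_m$, so $|\hat S_m|\ge s$. Hence $\mathrm{FN}\le\mathrm{FP}<m$. ∎

**Corollary 1** Take $m=\lceil\delta s/8\rceil$, for which $\Psi_m\le C_\delta\Psi_s$. Theorem 1 and (3) bound the risk by $4(m-1)/s+2/p\le\delta$. The lower bound in part 1 is Theorem 2 with $m=s$ and $\delta/2$ in place of $\delta$.

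For part 2, use both theorems with $m=1$, and note that $\Psi_1(k,d)\asymp L_1+\sqrt{dL_1}$. ∎

**Corollary 2** The function $\Psi_m$ is non-decreasing in both arguments. Hence, for $u<1$, we have $\epsilon_m^2>u$ exactly when $\sigma^2\Psi_m(k_u,d_u)>u$. Here $k_u\asymp u^{-1/(2\alpha)}$ and $d_u\asymp u^{-1/(2\beta)}$. Moreover,
$$\Psi_m\asymp\max\Big\{L,\ \sqrt{kL},\ \min\big\{\sqrt{dL},\ \max\big(k\sqrt{d/m},\sqrt{dkL/m}\big)\big\}\Big\}.$$
Solving the inequality for each of the five terms gives (8). The same argument applied to $\Lambda$ gives (10). ∎

## C Proof of Theorem 2

By the normalization and monotonicity, $\epsilon_m^2$ is attained at a pair $(k+1,d+1)$ with $1\le k\le d$. Since $\Psi_m(k+1,d+1)\le3\Psi_m(k,d)$, the hypothesis gives
$$r^2\le\mu_{k+1}\wedge\nu_{d+1},\qquad h\le c_0\Psi_m(k,d),\qquad\text{where }c_0=3c\delta.$$

**The prior** Let $b=\lceil m/k\rceil$. Stack $b$ independent uniform $k\times k$ orthogonal matrices, and let $V$ consist of the first $m$ rows. These rows have unit norm, and $\|V\|^2\le b$. By Lemma 4(b),
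$$\mathbf Ee^{\langle V,A\rangle}\le e^{3\|A\|_F^2/(2k)}.$$
Let $\Theta=\sqrt h\,VW$ and $M$ be as in Lemma 5. That lemma applies with $K=1$, $v=3$ and $t\le3h^2/d$.

**The second moment** Write $L=L_m$. We have
$$\Psi_m(k,d)\le L+\sqrt{kL}+\sqrt{dL\min(1,k/m)}+\sqrt{d\min(L,k^2/m)}.$$
So $h$ is at most $4c_0$ times one of these four terms.

1. For the first term, $M\le hm\le4c_0mL$.
2. For the second, $M\le3h^2m/(2k)\le24c_0^2mL$.
3. For the third, $b\min(1,k/m)\le2$, so $M\le tbm/2\le48c_0^2mL$.
4. For the fourth, we may assume $k\le m$, since otherwise the third case holds. Then $b\le2m/k$, and $vtb/k\le288c_0^2\le1/2$. The last bound of Lemma 5 gives $M\le3tm\le144c_0^2mL$.

For a small absolute constant $c$, every case gives $M\le\delta mL/4$. Lemma 3 completes the proof. ∎

## D Proof of Theorem 3

**False discoveries** Fix $\omega$ and a set $B$ of size $b$, with $1\le b\le m$. Condition on the rows in $B\cap S$. Then $\Phi_\omega(B)$ is a 1-Lipschitz function of the inactive rows, with mean $\Phi_\omega(B\cap S)$. By (G1),
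$$\Phi_\omega(B)\le\Phi_\omega(B\cap S)+4\sqrt{bL_b}\tag{11}$$
fails with probability at most $e^{-8bL_b}$.

There are at most $49p^5\le(ep)^5$ triples $\omega$, and at most $e^{bL_b}$ sets of size $b$. Also $bL_b\ge\log(ep)$. So (11) holds for all $\omega$ and $B$, except with probability at most
$$p\,(ep)^5(ep)^{-7}\le1/(7p).$$

On this event, let $B$ be certified and contain $b_0$ inactive indices. Since $L_i/i$ decreases,
$$\frac{4b_0}\delta\sqrt{L_b/b}\le\operatorname{pen}(b)-\operatorname{pen}(b-b_0)\le\Phi_\omega(B)-\Phi_\omega(B\cap S)\le4\sqrt{bL_b}.$$
Thus $b_0\le\delta b$. Summing over the disjoint certified sets proves part 1.

**A criterion for power** Suppose that, for some $q,d\in\mathcal G$,
$$\Delta_q(\Theta_B^d)\ge23\,\delta^{-1}\sqrt{mL_m}\quad\text{for every $m$-subset $B$ of $S$}.\tag{12}$$
We claim that $\mathrm{FDP}\le\delta$ and $\mathrm{FN}<m$ with probability at least $1-1/p$.

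First, $L_i=L_m+\log(m/i)$ gives
$$\sum_{i\le m}\sqrt{L_i/i}\le2\sqrt{mL_m}+\int_0^m\sqrt{\log(m/x)/x}\,dx\le5\sqrt{mL_m},$$
because the integral equals $\sqrt{2\pi m}$. Hence $\operatorname{pen}(m)\le20\delta^{-1}\sqrt{mL_m}$.

Take $\omega=(m,q,d)$. By (G1) with deviation $2\sqrt{mL_m}$ and a union bound, every $m$-subset $B$ of $S$ satisfies
$$\Phi_\omega(B)-\operatorname{pen}(m)>\Phi_\omega(\emptyset),$$
except with probability $e^{-mL_m}\le1/(ep)$. A maximizer of the penalized score over subsets of such a $B$ is nonempty and certified. By maximality of the selected family, $S\setminus\hat S^{ad}$ contains no $m$-subset. This proves the claim.

**Verification of the criterion** Take $(k,d)$ from (5) with $u=r^2/4$. Lemma 1 gives $h\ge C\delta^{-2}\Psi_m(k,d)$. Since $\Psi_m\ge\sqrt{d/m}$, it follows that $d\le mh^2\le pe^{2p}$.

For every positive integer $i\le pe^{2p}$, the grid $\mathcal G$ has a point in $[i,(1+1/p)i]$. Round $k$ and $d$ up to the grid. This increases $\Psi_m$ by at most a factor of three, and does not decrease $N_k(\Theta_B^d)$. Lemma 2(c), with $A=(23/\delta)^2$, now gives (12). ∎

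## E Proof of Theorem 4

Conditions (9) imply $k\to\infty$, $k=o(s)$ and $k=o(d)$. Fix a small $\eta>0$.

### E.1 The lower bound

Put $m=\lfloor(1-\eta)\min(1,\kappa)s\rfloor$, $k_0=k-1$ and $d_0=d-1$. Let $V$ be an $m\times k_0$ matrix of independent uniform signs divided by $\sqrt{k_0}$, conditioned on
$$\|V\|^2\le b:=(1+\eta)m/k_0.$$
By (G3), the conditioning event eventually has probability at least $1/2$. So Lemma 5 applies in dimensions $(k_0,d_0)$, with $K=2$ and $v=1$. In that lemma,
$$t=(1+o(1))\frac{k^2}{\kappa s},\qquad\frac{tb}{k_0}\le1-\eta^2+o(1).$$
Its last bound gives $M=O(k^2)=o(mL_m)$.

Lemma 3 therefore applies for every fixed $\delta$, and $R^*\ge(1-\delta)^2m/s$ eventually. Letting $\delta$ and $\eta$ tend to zero gives $\liminf R^*\ge\min(1,\kappa)$.

### E.2 The upper bound

If $\kappa\ge1$, part 1 of Theorem 3 suffices. Let $\kappa<1$, and take $\eta$ small enough that $m=\lceil(1+3\eta)^2\kappa s\rceil\le s$ eventually.

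Round $d$ up to $\mathcal G$, which changes it by a factor $1+o(1)$. Choose $q\in\mathcal G$ with $q=(1+o(1))\eta k/4$. Put
$$\tau=\sqrt{md},\qquad x=(23/\delta)^2mL_m.$$
By (9),
$$q=o(m\wedge d),\qquad x=o\big(q(m\wedge d)\big).\tag{13}$$

Let $B$ be an $m$-subset of $S$, and write $\Theta=\Theta_B^d$. This matrix has rank at most $k$. Eventually, uniformly in $f$ and $B$,
$$\|\Theta\|_F^2\ge mh\ge(1+2\eta)k\tau.$$
There are two cases.

- If $\lambda_q(\Theta)\ge(1+\eta)\tau$, then Lemma 6 and (13) give $\Delta_q(\Theta)\ge\sqrt x$.
- Otherwise, the squared singular values after the first $q$ sum to at most $(1+\eta)k\tau$. Then $N_q(\Theta)^2\ge\eta k\tau=(4+o(1))q\tau$. By (13), the requirement in Lemma 2(a) is $(3+o(1))q\tau$. So again $\Delta_q(\Theta)\ge\sqrt x$.

This verifies (12). The maximal risk of $\hat S^{ad}$ is therefore at most $\delta+m/s+2/p$. Letting $\eta\to0$ proves the claim about $\hat S^{ad}$. Letting $\delta\to0$ gives $\limsup R^*\le\min(1,\kappa)$. ∎

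## F Proof of Theorem 5

### F.1 Preliminary

Let $\eta$ be a small absolute multiple of $\delta$, and take $(k,d)$ from (5) with $u=\eta r^2/2$.

Generate independent standard Gaussian $p\times d$ matrices $G_1,\dots,G_4$, with average $\bar G$. The four matrices
$$\tfrac12X_{[p]}^d+G_a-\bar G,\qquad a=1,\dots,4,$$
are independent and have standard Gaussian noise. We call them the four copies. Let $\vartheta_j$ be their common mean in row $j$, and put $h_0=h/8$.

By Lemma 1, each active row satisfies $\|\vartheta_j\|^2\ge h_0$. All active rows lie within squared distance $\eta h_0$ of one subspace of dimension at most $k$. Moreover $h_0\ge K\Gamma(k,d)$, where $K$ can be made as large as needed, depending on $\eta$, by the choice of $C_\delta$. In particular $d\le p\sigma^{-4}$, so the steps below take polynomial time.

For an orthogonal projection $P$ of rank $q$ and $x\ge1$, let $T(P,x)$ be the test that selects a row $y$ when
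$$\|Py\|\ge\sqrt q+\sqrt{2x}.$$
By (G1), it selects an inactive row with probability at most $e^{-x}$. Since $(\mathbf E\|Py\|)^2\ge\|P\vartheta_j\|^2+q-1$, it misses row $j$ with probability at most $e^{-x}$ whenever
$$\|P\vartheta_j\|^2\ge9(\sqrt{qx}+x).\tag{14}$$

The selector builds $P$ from the first three copies. It then applies $T(P,x)$ to each row of the fourth copy, with $x=L+\log(1/\eta)$. Thus $\mathbf E\,\mathrm{FP}\le\eta s$. By (3), it suffices to show that (14) fails for $O(\eta s)$ active rows in expectation.

If $kL/s+\ell\ge L$, take $P=I$. Then (14) holds for every active row. From now on, assume $kL/s+\ell<L$. This implies
$$k^2<es,\qquad\ell\ge\log(1+k^2/s)\ge k^2/(3s),\qquad h_0^2\ge K^2d(kL/s+\ell).\tag{15}$$

### F.2 Screening

If $\ell\le1$, retain all rows. In this case $\ell\ge pk^2/(2s^2)$.

If $\ell>1$, retain the rows selected by $T(I,\ell+\log(1/\eta))$ on the first copy. This loses at most $\eta s$ active rows in expectation. By Markov's inequality, with probability at least $1-\eta$ it retains at most $s^2/k^2$ inactive rows. By (15), it then retains at most $4s^2/k^2$ rows in total.

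Let $p'$ be the number of retained rows, and take $P=0$ if $p'=0$. In both cases, (15) gives
$$\tau:=\eta sh_0/k\ge(\eta K/2)\sqrt{p'd}$$
with probability at least $1-\eta$. Condition on a first copy for which this holds and $p'\ge1$.

Let $\Theta$ be the $p'\times d$ mean matrix of the retained rows. It is within squared Frobenius distance $\eta sh_0=k\tau$ of a matrix of rank at most $k$. For large $K$, Lemma 7 therefore applies to $\Theta$ or to its transpose.

### F.3 Learning the projection

**The case $d\le p'$** Let $P$ project onto the leading $2k\wedge d$ right singular vectors of the retained rows of the second copy. By Lemma 7, with probability at least $1-\eta$,
$$\|\Theta(I-P)\|_F^2\le8\eta sh_0.$$
So all but $16\eta s$ of the retained active rows have $\|P\vartheta_j\|^2\ge h_0/2$. These rows satisfy (14).

**The case $d>p'$** Let the frame $U$ contain the leading $2k\wedge p'$ left singular vectors of the retained rows of the second copy. Multiplying the retained rows of the third copy by $U^\top$ gives $M+G$. Here $M=U^\top\Theta$, and $G$ is standard Gaussian given $U$. Let $P$ project onto the row space of $M+G$.

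Let $\Pi$ be the spectral projection of $M^\top M$ onto eigenvalues at least $\tau$. On the event of Lemma 7,
$$\|\Theta(I-\Pi)\|_F^2\le\|M(I-\Pi)\|_F^2+\|(I-UU^\top)\Theta\|_F^2\le10k\tau.$$
So all but $20\eta s$ of the retained active rows have $\|\Pi\vartheta_j\|^2\ge\|\vartheta_j\|^2/2$.

Fix such a row $\vartheta$. There is a vector $a$ with $M^\top a=\Pi\vartheta$ and $\|a\|^2\le\|\vartheta\|^2/\tau$. The vector $y=\Pi\vartheta+G^\top a$ lies in the range of $P$, and
$$\mathbf E\langle y,\vartheta\rangle\ge\tfrac12\|\vartheta\|^2,\qquad\operatorname{Var}\langle y,\vartheta\rangle\le\|\vartheta\|^4/\tau,\qquad\mathbf E\|y\|^2\le\|\vartheta\|^2(1+d/\tau).$$
For large $K$ we have $\tau\ge16/\eta$. By the Chebyshev and Markov inequalities, with probability at least $1-2\eta$,
$$\|P\vartheta\|^2\ge\frac{\langle y,\vartheta\rangle^2}{\|y\|^2}\ge\frac\eta{32}\min\{h_0,\ h_0\tau/d\}.$$
Now $h_0\ge K(L+\sqrt{kL})$, and (15) gives $h_0\tau/d\ge\eta K^2(L+k/3)$. Since $P$ has rank at most $2k$, (14) follows for large $K$.

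Adding the exceptional rows and events, (14) fails for $O(\eta s)$ active rows in expectation. ∎

## G Proof of Theorem 6

We use Theorem 2.2 of Schramm and Wein [2022], in the following form. Suppose we observe $\Theta+Z$, and $x$ is a scalar target, with $(x,\Theta)$ bounded and independent of $Z$. Every polynomial $g$ of degree at most $D$ satisfies
$$(\mathbf E\,gx)^2\le\mathbf Eg^2\sum_{|H|\le D}\kappa_H^2/H!.\tag{16}$$
Here $H$ ranges over multisets of entries of $\Theta$, and $H!$ is the product of the factorials of the multiplicities. The number $\kappa_H$ is the joint cumulant of $x$ and the entries in $H$.

**One group** Let $\Theta=\sqrt{h/d}\,vw^\top$ have at most $p$ rows. The $v_j$ are independent and symmetric on $\{0,\pm1\}$, with $\mathbf P(v_j\ne0)=\rho$. The vector $w$ is independent of $v$ and uniform on $\{\pm1\}^d$. Take $x=v_1^2$, so that $\kappa_\emptyset=\rho$.

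View a nonempty $H$ as a bipartite multigraph on rows and columns. By sign symmetry, $\kappa_H=0$ unless every degree is even. By independence, $\kappa_H=0$ unless $H$ is connected and contains row 1.

A contributing graph is therefore traced by a closed walk from row 1, of some length $2t$. If it has $a$ distinct rows, then $a\le t$, and there are at most $d^tp^{a-1}t^{t-1}$ such graphs.

In the moment formula for $\kappa_H$, each product of moments has absolute value at most $(h/d)^t\rho^a$. The absolute values of the coefficients sum to the number of cyclically ordered partitions of $2t+1$ objects, which is at most $(2t+1)^{2t}$. Consequently,
$$\sum_{|H|\le D}\kappa_H^2\le\rho^2\sum_{t\ge0}\Big(\frac{(D+1)^5h^2\max(1,p\rho^2)}d\Big)^t.$$
If $\rho\le2s/(pk)$, the hypothesis of the theorem makes this at most $2\rho^2$.

**All groups** Fix one group. Condition on the memberships and observations of all rows in the other groups, and on all coordinates beyond $d$. The remaining rows follow the one-group model with
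$$\rho=\frac{s/(pk)}{1-s/p+s/(pk)}\le\frac{2s}{pk}.$$
If row 1 belongs to another group, it contributes nothing to this group's indicator. Applying (16) conditionally, and then Jensen's inequality, gives
$$\big|\mathbf E\,g\,\mathbf 1(\text{row 1 is in this group})\big|\le\frac{2\sqrt2\,s}{pk}(\mathbf Eg^2)^{1/2}.$$
Summing over the $k$ groups yields $\{\mathbf E\,g\,\mathbf 1(1\in S)\}^2\le8(s/p)^2\mathbf Eg^2$. Expanding the squared error and minimizing over $\mathbf Eg^2$ proves the theorem. ∎

## H Proof of Theorem 7 and Corollary 3

**The upper bound** If $\epsilon_{est}^2=1$, use $\hat f=0$. Otherwise take $(k,d)$ from (5) with $u=\epsilon_{est}^2$. By Lemma 1, $\sigma^2\Lambda(k,d)\le u$, and discarding the coordinates beyond $d$ costs at most $su$.

Let $\hat\Theta$ be the least squares estimator of $\Theta=\Theta_{[p]}^d$ over matrices with rank at most $k$ and at most $s$ nonzero rows. By Lemma 1, this set contains a matrix $\Theta_0$ with $\sigma^2\|\Theta_0-\Theta\|_F^2\le su$.

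The difference $\hat\Theta-\Theta_0$ has rank at most $2k$ and at most $2s$ nonzero rows. Put $N=\max_{|B|=2s}N_{2k}(Z_B)$, where $Z_B$ is the noise in the rows $B$. The least squares inequality gives
$$\|\hat\Theta-\Theta\|_F^2\le\|\Theta_0-\Theta\|_F^2+2N\|\hat\Theta-\Theta_0\|_F.$$
Hence $\|\hat\Theta-\Theta\|_F^2\lesssim\|\Theta_0-\Theta\|_F^2+N^2$. By (G1), (G2) and a union bound,
$$\mathbf EN^2\lesssim(k\wedge s)(s+d)+sL_s\le s\Lambda(k,d).$$
The risk is therefore $O(su)$.

**The lower bound** Fix $k\le d$, and put $u_0=\mu_k\wedge\nu_d$. We treat the three terms of $\Lambda$ separately.

1. Let $u=\sigma^2k\wedge u_0$. Give $s$ fixed components independent coefficients $\pm\sqrt{u/k}$ on the first $k$ coordinates. Each sign has signal-to-noise ratio at most one, so any guess is wrong with probability at least $c$. The Bayes risk is at least $csu$.
2. Let $k'=k\wedge s$ and $u=(\sigma^2dk'/s)\wedge u_0$. Form $k'$ groups of $\lfloor s/k'\rfloor$ identical components. Give each group independent coefficients $\pm\sqrt{u/d}$ on the first $d$ coordinates. After averaging within groups, each sign again has signal-to-noise ratio at most one. The Bayes risk is at least $csu$.
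3. If $p/s$ is below a large absolute constant, then $L_s\lesssim k$, and the first case suffices. Otherwise apply Theorem 2 with $m=s$, $\delta=1/2$ and $r^2=c(\sigma^2L_s\wedge1)$. Selecting the indices with $\|\hat f_j\|_2\ge r/2$ makes at most $4\|\hat f-f\|_2^2/r^2$ mistakes. So the estimation risk is at least $csr^2$.

All these constructions satisfy (2). Combining them and maximizing over $(k,d)$ proves Theorem 7. ∎

**Corollary 3** Put $\epsilon_0=\sigma^{2\alpha/(2\alpha+1)}$. Then $\sigma^2=\epsilon_0^{2+1/\alpha}$, $s\asymp\epsilon_0^{-1/\beta}$ and $\sigma^2L_s\le\epsilon_0^2$. Formula (10) gives $\epsilon_{est}^2\asymp\epsilon_0^2$.

In (8) with $m=s$, the term $(\sigma^4/s)^{2/(4+2/\alpha+1/\beta)}$ has order $\epsilon_0^2$. The first entry of the minimum is at least $\epsilon_0^2$, because $2/\alpha\le1/\beta$. Hence $\epsilon_0^2\lesssim\epsilon_s^2\lesssim\epsilon_{est}^2$. ∎

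## I Technical lemmas

**Lemma 1 (Truncation)** *Let $u\in(0,1)$, $(k,d)=(k_u,d_u)$ and $f\in\mathcal F_s$.*

*(a) If $\epsilon^2[\Xi]\le u$, then $\sigma^2\Xi(k,d)\le\epsilon^2[\Xi]$.*

*(b) Truncating $f_j$ after $d$ coefficients removes squared norm at most $u$. The truncated components lie within squared distance $u$ of one subspace of dimension at most $k$.*

*(c) If $f\in\mathcal F_s(r^2)$ and $u=r^2/4$, then $N_k(\Theta_B^d)^2\ge|B|h/2$ for all $B\subset S$.*

*Proof.* Part (a) holds because $\mu_k\wedge\nu_d>u$.

The removed squared norm is at most $\nu_{d+1}\le u$. If $k=d$, take the whole truncated space as the subspace. Otherwise $\mu_{k+1}\le u$, so each $f_j$ is within squared distance $u$ of $\operatorname{span}(\phi_1,\dots,\phi_k)$. Projecting this span onto the first $d$ coordinates proves (b).

In (c), each truncated active component has squared norm at least $r^2-2u$ within that subspace. Summing over $B$ gives the claim. ∎

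**Lemma 2 (Excess of the pooled statistic)** *Let $\Theta$ be $m\times d$ and $x\ge1$.*

*(a) If $q\le m\wedge d$ and $N_q(\Theta)^2\ge3q\sqrt{md}+4\sqrt{q(m\vee d)x}+2x$, then $\Delta_q(\Theta)\ge\sqrt x$.*

*(b) If $\|\Theta\|_F^2\ge2\sqrt{mdx}+2x$, then $\Delta_d(\Theta)\ge\sqrt x$.*

*(c) If $k\le d$, $A\ge1$ and $N_k(\Theta)^2\ge7Am\Psi_m(k,d)$, then $\Delta_q(\Theta)\ge\sqrt{AmL_m}$ for $q$ as in (6).*

*Proof.* For (a), transpose if necessary so that $m\le d$. Let $U$ contain the leading $q$ left singular vectors of $\Theta$. Since $N_q(\Theta+Z)\ge\|U^\top(\Theta+Z)\|_F$, fact (G1) gives
$$\{\mathbf EN_q(\Theta+Z)\}^2\ge N_q(\Theta)^2+qd-1.$$
By (G2), $\mathbf EN_q(Z)\le\sqrt q(\sqrt m+\sqrt d)$. Therefore
$$\{\mathbf EN_q(Z)+\sqrt x\}^2\le qd+3q\sqrt{md}+4\sqrt{qdx}+x.$$
Comparing the two displays proves (a).

For (b), note that $N_d$ is the Frobenius norm. Compare $\{\mathbf E\|\Theta+Z\|_F\}^2\ge\|\Theta\|_F^2+md-1$ with $\mathbf E\|Z\|_F\le\sqrt{md}$.

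For (c), take $x=AmL_m$. If $k(k+L_m)<mL_m$, then $k<m$ and (a) applies with $q=k$. Otherwise (b) applies. ∎

**Lemma 3 (Hidden block)** *Let $\delta\in(0,1/2]$, $m\le s\le p/2$, $p/m\ge C_\delta$ and $r^2\le\mu_{k+1}\wedge\nu_{d+1}$. Let $\Theta$ be a random $m\times d$ matrix of rank at most $k$, whose rows all have squared norm $h$. Suppose that, for an independent copy $\Theta'$,*
$$M:=\log\mathbf Ee^{\langle\Theta,\Theta'\rangle}\le\delta mL_m/4.$$
*Then for every selector there is an $f\in\mathcal F_s(r^2)$ for which (7) holds with probability at least $1-\delta$.*

*Proof.* Set $s-m$ fixed components equal to $r\psi_1$. Let $J$ be the set of remaining indices, so $|J|\ge p/2$. Choose a uniform $m$-subset $H$ of $J$. Use the rows of $\sigma\Theta$ as the coefficients of these components on $\psi_2,\dots,\psi_{d+1}$.

All active components have norm $r$, and they lie in a subspace of dimension at most $k+1$ of $\operatorname{span}(\psi_1,\dots,\psi_{d+1})$. Choosing $\phi$ so that its first $k+1$ elements contain this subspace in their span shows that $f\in\mathcal F_s(r^2)$.

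Let $\mathbf P$ be the joint law of $H$ and the data. Let $\mathbf Q$ be the same law with $\Theta$ replaced by zero. Then $\mathbf E_{\mathbf Q}(d\mathbf P/d\mathbf Q)^2=e^M$. Consider the event
$$E=\{|\hat S\cap H|\ge\delta m,\ \ |\hat S\cap J|\le m/\delta\}.$$
Under $\mathbf Q$, the set $H$ is independent of $\hat S$. With $t=\lceil\delta m\rceil$ and $C_\delta$ large,
$$\mathbf Q(E)\le\binom mt\Big(\frac{2m}{\delta p}\Big)^t\le\Big(\frac{2em}{\delta^2p}\Big)^t\le e^{-\delta mL_m/2}.$$
By the Cauchy–Schwarz inequality, $\mathbf P(E)\le e^{-\delta mL_m/8}\le\delta$.

Outside $E$, either $\mathrm{FN}>(1-\delta)m$ or $\mathrm{FP}>m(1/\delta-1)\ge m$. In the second case, since $m\le s$,
$$\mathrm{FDP}\ge\mathrm{FP}/(\mathrm{FP}+s)\ge(1-\delta)m/s.$$
So (7) holds outside $E$. A bound that holds on average over the prior holds for some $f$. ∎

**Lemma 4 (Matrix square roots and random frames)**

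*(a) Let $Y=\sqrt w\,V_0+Z$ be $n\times q$, where $V_0$ is a fixed frame and $w\ge0$. Put $a=q^{-1}\mathbf E\operatorname{tr}(Y^\top Y)^{1/2}$. Then*
$$a^2\ge\frac{(n+w)^3}{(n+w)^2+(q+1)(n+2w)}\ge n+w-4q.$$

*(b) If $W$ is uniform among $k\times d$ matrices with orthonormal rows, then*
$$\mathbf Ee^{\langle W,A\rangle}\le\exp\Big(\frac{d+k+1}{2d^2}\|A\|_F^2\Big).$$

*Proof.* Let $\lambda$ be a uniformly chosen eigenvalue of $Y^\top Y$. Computing the first two moments of the entries gives
$$\mathbf E\lambda=n+w,\qquad\mathbf E\lambda^2=(n+w)^2+(q+1)(n+2w).$$
Hölder's inequality gives $(\mathbf E\sqrt\lambda)^2\ge(\mathbf E\lambda)^3/\mathbf E\lambda^2$, which proves (a).

For (b), write a standard Gaussian $k\times d$ matrix as $G=(GG^\top)^{1/2}W$. The two factors are independent, and $W$ is uniform. By rotation invariance and (a), $\mathbf E(G\mid W)=aW$ with $a^2\ge d^2/(d+k+1)$. Jensen's inequality gives $\mathbf Ee^{\langle W,A\rangle}\le\mathbf Ee^{\langle G,A\rangle/a}$. ∎

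**Lemma 5 (Second moment)** *Let $W$ be as in Lemma 4(b). Let $V$ be an independent $m\times k$ matrix with unit rows, such that $\|V\|^2\le b$ and*
$$\mathbf Ee^{\langle V,A\rangle}\le K\exp\{v\|A\|_F^2/(2k)\}\quad\text{for all }A.$$
*Put $\Theta=\sqrt h\,VW$, $t=h^2(d+k+1)/d^2$ and $M=\log\mathbf Ee^{\langle\Theta,\Theta'\rangle}$, where primes denote independent copies. Then*
$$M\le\min\Big\{hm,\ \ \log K+\frac{vh^2m}{2k},\ \ \frac{tbm}2\Big\}.$$
*If $vtb<k$, then also*
$$M\le\log K+\frac{vtm}{2(1-vtb/k)}.$$

*Proof.* The first bound is the Cauchy–Schwarz inequality.

For the second, write $\langle\Theta,\Theta'\rangle=h\langle V,V'W'W^\top\rangle$. Integrate over $V$, using $\|V'W'W^\top\|_F^2\le m$.

Integrating over $W$ instead gives
$$e^M\le\mathbf E\exp(t\|V^\top V'\|_F^2/2).$$
Since $\|V^\top V'\|_F^2\le bm$, the third bound follows.

Finally, let $G$ be an independent standard Gaussian $k\times k$ matrix. The last expectation equals $\mathbf E\exp(\sqrt t\langle VG,V'\rangle)$. Integrating over $V'$ and then over $G$ bounds it by
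$$K\,\mathbf E\det(I-vtV^\top V/k)^{-k/2}.$$
Now use $-\log(1-y)\le y/(1-y)$, $\|V\|^2\le b$ and $\operatorname{tr}V^\top V=m$. ∎

The next lemma is a non-asymptotic form of the supercritical side of the transition of Baik et al. [2005]. It allows growing rank and any aspect ratio. Its proof uses a band reduction of the kind employed by Bloemendal and Virág [2016].

**Lemma 6 (Supercritical spikes)** *For every $z\in(1,2]$ there is a $c_z>0$ with the following property. If $\Theta$ is $m\times d$, $q\le c_z(m\wedge d)$ and $\lambda_q(\Theta)\ge z\sqrt{md}$, then*
$$\Delta_q(\Theta)\ge c_z\sqrt{q(m\wedge d)}.$$

*Proof.* Assume $m\le d$ by transposition. Put $\tau=\sqrt{md}$ and $\gamma=(z+z^{-1}-2)/2\in(0,1/4]$. Choose an integer $N\ge3$ with $z^{3-2N}\le\gamma$, and set $c_z=\gamma/\{20(N+3)\}$.

*Step 1: equal singular values.* The function $\Theta\mapsto\mathbf EN_q(\Theta+Z)$ is convex and invariant under left and right orthogonal transformations. It is therefore even and convex in each singular value, and hence non-decreasing in each. So we may assume $\Theta=\sqrt{z\tau}\,U_1V_0^\top$, where $U_1$ and $V_0$ are frames with $q$ columns.

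*Step 2: band reduction.* Put $X=\Theta+Z$. Define frames and positive definite $q\times q$ matrices by the successive polar decompositions
$$\Big(I-\sum_{1\le l<i}V_lV_l^\top\Big)X^\top U_i=V_iA_i,\qquad\Big(I-\sum_{1\le l\le i}U_lU_l^\top\Big)XV_i=U_{i+1}B_i.$$
The frames $U_1,\dots,U_N$ are mutually orthogonal, as are $V_1,\dots,V_N$. By construction,
$$X^\top U_1=V_1A_1,\qquad X^\top U_{i+1}=V_iB_i+V_{i+1}A_{i+1}.$$

At each step, the part of $X$ orthogonal to the directions already explored is conditionally standard Gaussian. The mean plays no role after the first step, because its columns lie in the range of $U_1$. So $B_i^2$ and $A_{i+1}^2$ are central Wishart matrices with $m-iq$ and $d-iq$ degrees of freedom.

Put $a_1=\sqrt{d+z\tau}$, $a_i=\sqrt d$ for $i\ge2$, and $\xi=(N+3)q/\sqrt m$. Lemma 4(a) and the inequality $\sqrt{n-y}\ge\sqrt n-y/\sqrt n$ give
$$q^{-1}\mathbf E\operatorname{tr}A_i\ge a_i-\xi\quad(i\le N),\qquad q^{-1}\mathbf E\operatorname{tr}B_i\ge\sqrt m-\xi\quad(i<N).$$

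*Step 3: a test frame.* Let $g\in\mathbb R^N$ be a nonnegative unit vector, and put $g_{N+1}=0$. Then $U=\sum_ig_iU_i$ is a frame, and
$$N_q(X)^2\ge\|X^\top U\|_F^2=\sum_{i\le N}\|g_iA_i+g_{i+1}B_i\|_F^2.$$
Using $\|A\|_F\ge\operatorname{tr}A/\sqrt q$, Jensen's inequality and the triangle inequality, we obtain
$$\mathbf EN_q(X)\ge\sqrt q\,(\sqrt Q-2\xi),\qquad Q=\sum_{i\le N}(g_ia_i+g_{i+1}\sqrt m)^2.$$
With $y=\sqrt{m/d}$,
$$\frac{Q-m-d}\tau=(z-y)g_1^2+2\sqrt{1+zy}\,g_1g_2+2\sum_{i=2}^{N-1}g_ig_{i+1}.$$

The infinite tridiagonal matrix of this quadratic form has the eigenvector
$$\big((1+zy)^{-1/2},\ z^{-1},\ z^{-2},\dots\big),$$
with eigenvalue $z+z^{-1}$. Keep its first $N$ entries, whose squared norm is at least $z^{-2}$, and normalize to obtain $g$. The truncation removes one boundary term $z^{1-2N}$ before normalization. So the form is at least $z+z^{-1}-z^{3-2N}\ge2+\gamma$.

Thus $Q\ge(\sqrt m+\sqrt d)^2+\gamma\tau$, which implies $\sqrt Q\ge\sqrt m+\sqrt d+\gamma\sqrt m/5$. By (G2) and the choice of $c_z$,
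$$\Delta_q(\Theta)\ge\sqrt q\,(\gamma\sqrt m/5-2\xi)\ge\gamma\sqrt{qm}/10 .\qquad∎$$

**Lemma 7 (Learning a subspace without a spectral gap)** *Let $Y=\Theta+Z$ be $n_1\times n_2$, with $n_1\le n_2$. Suppose $\tau\ge C\eta^{-1}\sqrt{n_1n_2}$, and $\Theta$ is within squared Frobenius distance $k\tau$ of a matrix of rank at most $k$. Let $P$ project onto the leading $2k\wedge n_1$ left singular vectors of $Y$. With probability at least $1-\eta$,*
$$\|(I-P)\Theta\|_F^2\le8k\tau.$$

*Proof.* Assume $2k<n_1$, since otherwise $P=I$. By the Eckart–Young theorem, $\sum_{i>k}\lambda_i(\Theta)\le k\tau$. Hence $\lambda_{2k+1}(\Theta)\le\tau$.

Let $\tilde Z$ be $Z$ with its rows projected onto the row space of $\Theta$, which has dimension at most $n_1$. Then
$$\pm(\Theta Z^\top+Z\Theta^\top)\preceq\tfrac12\Theta\Theta^\top+2\|\tilde Z\|^2I.$$
By (G1), (G2) and Markov's inequality, $2\|\tilde Z\|^2+\|ZZ^\top-n_2I\|\le\tau$ with probability at least $1-\eta$. On this event,
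$$\tfrac12\Theta\Theta^\top-\tau I\preceq YY^\top-n_2I\preceq\tfrac32\Theta\Theta^\top+\tau I.$$

The right inequality bounds the $(2k+1)$-th eigenvalue of the middle matrix by $5\tau/2$. Restricting the left inequality to the range of $I-P$ then gives $\|(I-P)\Theta\|^2\le7\tau$.

So the first $k$ squared singular values of $(I-P)\Theta$ sum to at most $7k\tau$. The remaining ones sum to at most $\sum_{i>k}\lambda_i(\Theta)\le k\tau$. ∎
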